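# Weakly coupled Rosenzweig-Porter ensembles with general i.i.d. hopping: exact fractal dimension and absence of non-ergodic multifractality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric matrices with i.i.d. diagonal entries of bounded, decaying density and i.i.d. symmetric hoppings $h$. The hopping law may depend on the size $N$ and is arbitrary, apart from the weak-coupling condition $N\,\mathbb E\min(h^2,|h|^{1/2})=o(1/\log N)$. We prove that the fractal dimension $D_1$ of typical eigenvectors is $D=\max(0,1-\lambda)$. Here $\lambda\log N$ is the asymptotic length of the interval on which an explicit integral operator reaches norm one. This holds wherever the diagonal density is positive and continuous, except for at most countably many values of that density. If $D<1$, all but $o(N)$ eigenvectors have $D_q=D$ for every $q\ge 1/2$, and every eigenvector obeys the matching bound on its largest entry. No hopping law in this class therefore makes the non-ergodic phase multifractal. If $\lambda>1$, typical eigenvectors sit on one site and the level statistics is Poisson.

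## I. Introduction

Eigenstates that occupy a diverging number of sites, but a vanishing fraction of them, are central to the Fock-space picture of disordered interacting systems [1]. Numerics indicate that they are multifractal [2]. The simplest random matrix with a phase of such non-ergodic extended (NEE) states is the Rosenzweig-Porter (RP) model [3], which is understood rigorously for Gaussian and Wigner-type hopping [4–6]. Its eigenvectors are only fractal: their dimensions $D_q$ coincide for $q\ge1/2$.

Effective many-body matrix elements are broadly distributed, and it was hoped that a broad hopping law would restore multifractality. Lévy [7,8], log-normal [9] and more general laws [10] were proposed. For the Lévy ensemble, Biroli and Tarzia [8] fixed the Thouless energy by an extreme-value argument. They predicted $D_\infty<D_1$ and found a tricritical point at Cauchy hopping. Kutlin and Khaymovich [11] later argued, within a diagonal cavity approximation, that i.i.d. hopping never yields multifractality. The Anderson transition is usually located by the Mott rule, which predicts localization when $N\mathbb E|h|$ stays bounded [12].

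These arguments compare powers of $N$. They do not decide what happens when the number of resonances per site is $N^{o(1)}$, as it is at the tricritical point. The rigorous work on heavy tails that we know of [13,14] treats Lévy matrices without a dominant diagonal.

Here we determine the fractal dimension for all symmetric hopping laws at weak coupling, marginal ones included. Within this class we prove the claim of Ref. [11] whenever $D<1$. The theorem confirms the value of $D_1$ found in Ref. [8] and refutes its value of $D_\infty$.

Several ideas come from earlier work. Our operator is a logarithmic-scale form of the linearized cavity equation of Abou-Chacra, Anderson and Thouless [15,16]. Cutting that equation off at the typical level width is how the correlation volume is computed on the Bethe lattice [17]. Proving delocalization by contradiction from an excess of resonant paths is due to Aizenman and Warzel [18]; see also Ref. [14].

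Those arguments concern trees. We need finite matrices, almost at the scale of the level spacing. The two main new tools are a decorrelation estimate valid in every phase (Lemma 6) and a count of dominant paths based on exchangeability (Lemma 7).

Section II defines the model and Sec. III states the theorem. Section IV works out examples. Section V analyzes the cavity equations. Sections VI and VII deduce the fractal dimensions and the level statistics, and Sec. VIII concludes. Three proofs are given in the appendices.

## II. The model

Let $H$ be the real symmetric $N\times N$ matrix with independent entries $H_{ii}=v_i$ and $H_{ij}=h_{ij}$, $i<j$. Put $L=\log N$. The $v_i$ have a fixed density $\rho$. The $h_{ij}$ are copies of a symmetric variable $h$ whose law may depend on $N$. We assume throughout that

$$\rho(v)\le \frac{C}{1+v^2},\qquad \sigma:=N\,\mathbb E\min(h^2,|h|^{1/2})=o(1/L).\tag{1}$$

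The second condition says that the diagonal dominates. The law of $h$ needs no density and no scaling form, and it may have an atom at zero.

The Lévy ensemble of Ref. [8], with the diagonal of the Lévy matrix omitted, has

$$\mathbb P(|h|>t)=\min\{1,\ g/(Nt^{\mu})\},\qquad g=\kappa^\mu N^{1-\gamma}.\tag{2}$$

It satisfies (1) if $\mu$ stays in a compact subset of $(1/2,2)$ and $gL\to0$.

We denote the eigenvalues by $E_n$ and the normalized eigenvectors by $\psi_n$. The finite-size fractal dimensions are

$$D_q(\psi)=\frac{\log\sum_i|\psi(i)|^{2q}}{(1-q)L},$$

extended by continuity to $q=1$ and $q=\infty$. They are nonincreasing in $q$.

A probability is *negligible* if it is $O(N^{-p})$ for every $p$. The complementary event then holds *with overwhelming probability* (w.o.p.).

## III. Phase diagram for a general hopping law

We begin with a heuristic argument. A site of width $S=e^{-s}$ and detuning $d$ gives a neighbor the width $e^{-s'}=h^2S/d^2$, and shifts its energy by $h^2/d$. This step is effective when $S\le d\le1$ and $h^2\le d$. With $|h|=e^{-x}$, these conditions read

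$$|s-s'|/2\le x\le (s+s')/2 .$$

Per unit $s'$, such a step has probability $\rho(E)|h|e^{(s'-s)/2}$. The exponentials cancel along a chain of steps. A chain dominates the other contributions while its widths exceed the typical width $e^{-\ell}$. Each site has only one dominant chain, so the expected number of such chains cannot grow exponentially with their length. The typical width should settle where this growth stops.

To state the result, define a measure $\nu$ on $\mathbb R$ and its smoothed density $m$ by

$$\nu(dx)=N\,\mathbb E\big[|h|;\ \log(1/|h|)\in dx\big],$$

$$m(x)=\frac12\int e^{-|x-y|}\nu(dy)=\frac N2\,e^{x}\,\mathbb E\min(h^2,e^{-2x}).\tag{3}$$

Let $K_\ell$ be the operator on $L^2[0,\ell]$ with kernel

$$K(s,s')=\int_{|s-s'|/2}^{(s+s')/2}m(x)\,dx .\tag{4}$$

For $\varrho>0$, set

$$\lambda(\varrho)=\lim_{N\to\infty}\frac1L\sup\{\ell:\ \varrho\|K_\ell\|<1\}\in[0,\infty].\tag{5}$$

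We assume that these limits exist. By monotonicity in $\varrho$ and Helly's theorem, they always do along a subsequence.

An energy $E$ is *regular* if $\rho$ is positive and continuous at $E$, and $\lambda$ is continuous at $\rho(E)$. The last condition excludes at most countably many values of $\rho(E)$. Define

$$D(E)=\max\{0,\ 1-\lambda(\rho(E))\}.\tag{6}$$

**Theorem 1.** *Assume (1). Let $I$ be a compact interval of regular energies, and let $\varepsilon>0$. Say that a property holds for typical eigenvectors if the expected number of $E_n\in I$ for which it fails is $o(N)$.*

*(i) Typical eigenvectors satisfy $|D_q(\psi_n)-D(E_n)|\le\varepsilon$ for all $q\in[1/2,1]$. If $D<1$ on $I$, they satisfy it for all $q\in[1/2,\infty]$.*

*(ii) If $D<1$ on $I$, then w.o.p. every eigenvector with $E_n\in I$ satisfies $\|\psi_n\|_\infty^2\le N^{-D(E_n)+\varepsilon}$.*

*(iii) If $\lambda(\rho(E))>1$ on $I$, typical eigenvectors satisfy $\|\psi_n\|_\infty^2\ge1-\varepsilon$. For each $E\in I$, the points $N(E_n-E)$ then converge to a Poisson process of intensity $\rho(E)$.*

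We record some elementary properties of $K$. Equation (3) gives $|(\log m)'|\le1$, $m(x)\le\sigma e^x$ for $x\geq0$, and $\nu([x-b,x+b])\le2e^bm(x)$. Moreover,

$$4\int_0^\ell x\,(1-x/\ell)^3\,m(x)\,dx\ \le\ \|K_\ell\|\ \le\ 4\int_0^\ell x\,m(x)\,dx .\tag{7}$$

The upper bound is Schur's test. For the lower bound, test with a constant function. The part of $[0,\ell]^2$ where $|s-s'|\le 2x\le s+s'$ has area $4x\ell-6x^2$ for $x\le\ell/2$, and $2(\ell-x)^2$ for $\ell/2\le x\le\ell$.

For $b\ge0$, let $K^b_\ell$ be the operator with kernel $\nu([\,|s-s'|/2+b,\ (s+s')/2-b\,])$. This kernel differs from (4) by at most $C_b[m(|s-s'|/2)+m((s+s')/2)]$. Schur's test gives

$$\|K_\ell-K_\ell^b\|\le C_b\int_0^\ell m(x)\,dx.\tag{8}$$

## IV. Criteria for localization and solvable cases

**The Mott criterion.** Put $\mathcal M=N\mathbb E[|h|\log_+(1/|h|)]$. Then $\int_0^\infty x\,m\,dx=\mathcal M+m(0)$. By (7), $\lambda=\infty$ near $\rho(E)$ whenever

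$$\limsup_{N\to\infty}\ 4\rho(E)\,\mathcal M<1 .$$

This is a sufficient condition for localization under (1), and its constant is optimal. To see this, let $h=\pm\tau$ with total probability $k/N$ and $h=0$ otherwise. Take $L/\log L\le k=N^{o(1)}$ and $k\tau\log k\to\mathcal M_0$. Both sides of (7) tend to $4\mathcal M_0$ for $\ell\asymp L$, so $D=1$ if $4\rho(E)\mathcal M_0>1$. This is the large-connectivity threshold of the Bethe lattice [15,16].

For $k=L/\log L$ this graph has isolated sites. The restriction $D<1$ in part (ii) therefore cannot be dropped.

**Power counting.** Let $c>0$. By (7), $\lambda\ge u$ if $m\le N^{-c}$ on $[0,uL]$, and $\lambda\le u$ if $m(uL)\ge N^c$. This is the rigorous form of the extreme-value argument of Ref. [8].

For the law (2), $m(x)\asymp ge^{(\mu-1)x}$ as long as $e^{-x}$ exceeds the smallest hopping. For $1<\gamma<\mu<2$, typical eigenvectors thus have

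$$D_q=\frac{\mu-\gamma}{\mu-1}\qquad\text{for all }q\in[1/2,\infty].$$

This excludes the value $D_\infty=2-2\gamma/\mu$ proposed in Ref. [8].

In the log-normal ensemble, $\log|h|$ has mean $-\gamma L/2$ and variance $p\gamma L/2$. The density of $\nu$ at $uL$ is $N^{n(u)+o(1)}$, with $n(u)=1-u-(\gamma/2-u)^2/(p\gamma)$. In the NEE region, $\lambda=\gamma(1-p)-1$ for $\gamma\le2$, and $\lambda$ is the smaller root of $n$ for $\gamma>2$. This proves the formula for $D_1$ in Appendix C of Ref. [8], including the jump $p/(2-p)$ at the Anderson transition.

**The tricritical point.** In (2), let $gL^2\to\hat g>0$ and $(\mu-1)L\to a$. Then $L^2m(uL)\to\hat g e^{au}\mathbf 1_{u<1}$ boundedly, for $u\neq1$. Measure lengths in units of $L$. On $[0,\lambda]$ with $\lambda\le1$, the kernel tends to

$$\frac{2\hat g}{a}\,e^{a\max(s,s')/2}\sinh\frac{a\min(s,s')}2 .$$

A positive eigenfunction with eigenvalue $1/\varrho$ solves $f''=(a^2/4-\hat g\varrho)f$, with $f(0)=0$ and $f'(\lambda)=af(\lambda)/2$. Hence $y=f'/f-a/2$ runs from $\infty$ to $0$ under $y'=-(y^2+ay+\hat g\varrho)$. It follows that

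$$D(E)=\left[1-\int_0^\infty\frac{dy}{y^2+ay+\hat g\rho(E)}\right]_+ .$$

The integral is read as $+\infty$ if its denominator has a positive zero. Flows of this Kosterlitz-Thouless type were proposed heuristically in Ref. [19].

For Cauchy hopping, $D=[1-\pi/(2\sqrt{\hat g\rho})]_+$. The tricritical point thus hides a full NEE phase with an energy-dependent dimension. The Mott rule misses it, since $N\mathbb E\min(|h|,1)\to0$.

**Two channels.** Replace each Cauchy entry, with probability $k/N$, by the sparse hopping $\pm\tau$ above. For $0<u\le1$ we get $\|K_{uL}\|\to4\mathcal M_0+4\hat g u^2/\pi^2$. The upper bound is the triangle inequality, and the lower bound follows by testing with $\sin(\pi s/2uL)$. For $4\rho\mathcal M_0<1$,

$$D=\left[1-\frac\pi2\sqrt{\frac{1-4\rho\mathcal M_0}{\hat g\rho}}\,\right]_+ .$$

Two channels that are each localizing, and act on very different scales, can together produce any dimension in $(0,1)$.

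## V. Cavity equations and level widths

Extend the arrays $v_i$ and $h_{ij}$ to infinitely many sites, keeping their laws. Let $z=E+i\eta$. For a finite set $B$ of sites, called the bath, write $G=G^B=(H^B-z)^{-1}$ and $A=\operatorname{Im}G$.

For a new site $i\notin B$, let $\mathbf h_i$ be its vector of hoppings to $B$. Define

$$\Sigma_i=\mathbf h_i^TG\mathbf h_i,\qquad Z_{ii}=Z_i=z+\Sigma_i,\qquad Z_{ij}=\mathbf h_i^TG\mathbf h_j-h_{ij}\quad(i\ne j).$$

The *width* of $i$ is $S_i=\operatorname{Im}Z_i\ge\eta$. For a set $P$ of new sites, block inversion gives

$$G^{B\cup P}\big|_P=(\operatorname{diag}(v_i)-Z)^{-1}.\tag{9}$$

For a single site, $G^{B+i}_{ii}=1/(v_i-Z_i)$. Thus $A^{B+i}_{ii}\le1/S_i$, and its average over $v_i$ is at most $\pi\|\rho\|_\infty$. We also use the Ward identity $\eta\|G\mathbf w\|^2=\mathbf w^TA\mathbf w$ for real $\mathbf w$.

In this section and the appendices, fix a compact interval $I$ and $r\in(0,1/10)$. Assume that $0<\varrho_-\le\rho\le\varrho_+$ within distance $10r$ of $I$. All estimates are uniform in $E\in I$. In the next two propositions $c>0$ is fixed and $|B|=N-1$.

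**Proposition 2.** *Let $cL\le\ell\le L$ and $\varrho_+\|K_{(1+c)\ell}\|\le1-c$. At $\eta=e^{-\ell}$, we have $\operatorname{Im}\Sigma_i/\eta\to0$ in probability and $\mathbb E(A^{B+i}_{ii})^{1/2}\le CL^2\sqrt\eta$.*

**Proposition 3.** *Let $\ell\le L$ and $\varrho_-\|K_\ell\|\ge1+c$. Fix $\epsilon\in(0,1/2)$. At $\eta=N^{-1+\epsilon}$, we have $\mathbb P(S_i\le e^{-\ell}N^{-5\epsilon})\to0$. If also $\varrho_-\|K_{cL}\|\le1$, this probability is negligible.*

Proposition 2 is proved in Appendix A. The rest of this section proves Proposition 3.

### A. Preliminary estimates

The first lemma adapts the rank-one argument of Ref. [20].

**Lemma 4.** *Let $\chi\ge0$ be 1-Lipschitz on the closed upper half-plane, with $\chi(0)=0$. Suppose that $\mathbb E_v\chi(1/(v-Z))\le k_0$ whenever $\operatorname{Im}Z>0$. Then, for $y>0$,*

$$\mathbb P\Big(\sum_{j\in B}\chi(G_{jj})\ge e^2k_0|B|+y/\eta\Big)\le e^{-y}.$$

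*Proof.* Put $F=\eta\sum_j\chi(G_{jj})$. Deleting site $i$ changes $G_{jj}$ by $G_{ij}^2/G_{ii}$. By the Ward identity, it changes $F$ by at most one. Averaging over $v_i$ therefore gives $\mathbb E[\chi(G_{ii})e^{\theta F}]\le e^2k_0\,\mathbb Ee^{\theta F}$ for $0\le\theta\le1$. Summing over $i$ and integrating in $\theta$ yields $\log\mathbb Ee^F\le e^2k_0\eta|B|$. Apply Markov's inequality. ∎

Let $|B|\le2N$ and $1/N\le\eta\le1$. Apply the lemma with $\chi=\operatorname{Im}$ at the points $E+i2^k\eta$ with $2^k\eta\le2$, and sum over $k$. This gives $\operatorname{Tr}|G|\le C_pNL$ with probability $1-O(N^{-p})$. Hence

$$\operatorname{Tr}|G|\le N\Lambda\quad\text{w.o.p.},\qquad \Lambda=(L/\sigma)^{1/2}.\tag{10}$$

Note that $\sigma\Lambda\to0$.

Call a new site *$r'$-tame* if $\|\mathbf h_i\|_\infty\le1$ and $|\Sigma_i|\le r'$. We say *tame* when $r'=r$. Since $|\Sigma_i|\le\mathbf h_i^T|G|\mathbf h_i$, on the event (10) we have

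$$\mathbb P(i\text{ is not }r'\text{-tame}\mid H^B)\le2\sigma+\sigma\Lambda/r'\to0 .\tag{11}$$

**Lemma 5.** *Let $J$ be a real symmetric $n\times n$ matrix, and let $Y$ be diagonal with $\operatorname{Im}Y_{ii}=S_i>0$. Suppose that $|O_{ij}|\le\zeta\sqrt{S_iS_j}$ with $n\zeta\le1/20$. Then $\mathcal G=(J-Y-O)^{-1}$ and $\hat{\mathcal G}=(J-Y)^{-1}$ satisfy*

$$|\mathcal G_{ij}-\hat{\mathcal G}_{ij}|\le2n\zeta\,(\operatorname{Im}\hat{\mathcal G}_{ii}\operatorname{Im}\hat{\mathcal G}_{jj})^{1/2}.$$

*If $J$ does not couple $k$ to the other indices, then $\operatorname{Im}(-1/\mathcal G_{kk})\in[S_k/2,2S_k]$.*

*Proof.* Put $\mathbf S=\operatorname{Im}Y$. Then $\|\mathbf S^{1/2}\hat{\mathcal G}\mathbf S^{1/2}\|\le1$, $\|\mathbf S^{1/2}\hat{\mathcal G}e_i\|^2=\operatorname{Im}\hat{\mathcal G}_{ii}$ and $\|\mathbf S^{-1/2}O\mathbf S^{-1/2}\|\le n\zeta$. Sum the Neumann series. The last claim follows from $\operatorname{Im}(-1/\mathcal G_{kk})=\operatorname{Im}\mathcal G_{kk}/|\mathcal G_{kk}|^2$. ∎

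In the rest of this section and in Appendices B and C, we take $\eta=N^{-1+\epsilon}$, $\zeta=N^{-\epsilon/8}$ and $|B|=N+O(1)$. Put $M_{ij}=|Z_{ij}|/\sqrt{S_iS_j}$. Call a new site $0$ *generic* if, for a further new site $1$,

$$\mathbb P(M_{01}>\zeta\text{ and }1\text{ is tame}\mid H^B,\mathbf h_0)\le\zeta .$$

**Lemma 6.** *A new site is generic w.o.p.*

The proof is in Appendix B. Together, Lemmas 5 and 6 justify the diagonal cavity approximation for the added sites, whatever their energies and the hoppings along a chain joining them.

### B. Counting dominant paths

We say that $\mathsf W(t)$ holds if there is $\delta>0$ such that $\mathbb P(S_i\ge t\mid H^B)\ge\delta$ w.o.p. Trivially, $\mathsf W(\eta)$ holds.

**Lemma 7.** *Let $b=\log(2/r)$. If $\ell\le2L$ and $\varrho_-\|K^b_\ell\|\ge1+c$, then $\mathsf W(e^{-\ell}/5)$ holds.*

*Proof.* Put $\Gamma=e^{-\ell}/5$, and choose $\delta>0$ with $(1-9\delta)(1+c)>1$. Call a new site *quiet* if it is tame, generic and has width at most $\Gamma$. Let $\mathcal E$ be the event that, given $H^B$, a new site is quiet with probability at least $1-2\delta$. By (11) and Lemma 6, it suffices to show that $\mathbb P(\mathcal E)$ is negligible.

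Add sites $1,\dots,n$ with $n=\lceil L^2\rceil$, and put $B_k=B\cup\{1,\dots,k\}$. Fix $s_1\in[2b,\ell]$ and add $-ie^{-s_1}$ to the energy of site 1. Block inversion and the positivity of $A$ remain valid.

Define a walk starting at $n$. It deletes its current site $i$ and moves to the site $j$ that maximizes $h_{ij}^2A_{jj}$, where $A$ is computed on the remaining sites. It stops in case of a tie. The sites of $B\cup\{2,\dots,n-1\}$ are exchangeable, so

$$\mathbb P(\text{the walk begins }n,n-1,\dots,2)\le|B|^{-(n-2)}.\tag{12}$$

We now bound this probability from below. All $Z$'s and $S$'s refer to the bath $B$. Define $\hat Z_1=Z_1+ie^{-s_1}$ and

$$\hat G_k=\frac1{v_k-\hat Z_k},\qquad \hat Z_{k+1}=Z_{k+1}+h_{k,k+1}^2\hat G_k,\qquad e^{-s_{k+1}}=h_{k,k+1}^2\operatorname{Im}\hat G_k .$$

At stage $k$, first reveal the vector $\mathbf h'$ of hoppings from $k$ to $B_{k-1}\setminus\{k-1\}$. Then reveal $h_{k,k+1}$ and $v_k$. The stage succeeds if the following hold, with (c) omitted for $k=n$.

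- (a) Site $k$ is quiet, $M_{jk}\le\zeta$ for $1\le j\le k-2$, and, if $k\geq 2$, $|\mathbf h_{k-1}^TG^B\mathbf h_k|\le\zeta\sqrt{S_{k-1}S_k}$.
- (b) $h_{kj}^2A_{jj}^{B_{k-1}}\le2\Gamma$ for all $j\in B_{k-1}\setminus\{k-1\}$.
- (c) $s_{k+1}\in[0,\ell]$ and $|h_{k,k+1}^2\hat G_k|\le r$.

If all stages succeed, Lemma 5 gives $h_{k-1,k}^2A^{B_{k-1}}_{k-1,k-1}\ge e^{-s_k}/2>2\Gamma$. By (b), the event in (12) then occurs.

Condition on the past, on $\mathcal E$ and on the success of the earlier stages. The earlier sites are generic, so (a) has probability at least $1-2\delta-2n\zeta\ge1-3\delta$. For its last condition we used that $|w-h|\ge|w|$ with probability at least $1/2$, for any fixed $w\in\mathbb C$.

On (a), Lemma 5 with $h_{k-1,k}$ set to zero gives $\mathbf h'^TA^{B_{k-1}}\mathbf h'\le2\Gamma$. Lévy's inequality [21] states that independent symmetric vectors satisfy $\mathbb P(\max_j\|X_j\|>t)\le2\mathbb P(\|\sum_jX_j\|>t)$. Hence (b) fails with probability at most $6\delta$. Thus (a) and (b) hold together with probability at least $1-9\delta$.

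Given (a) and (b), write $s=s_k$ and $\hat S=\operatorname{Im}\hat Z_k$. Then $e^{-s}\le\hat S\le\frac65e^{-s}$ and $|\hat Z_k-E|\le3r$. Fix $|h_{k,k+1}|=e^{-x}$ and $s'\in[0,\ell]$ with

$$|s-s'|/2+b\le x\le(s+s')/2-b .$$

The equality $s_{k+1}=s'$ means $|v_k-\hat Z_k|=d:=e^{-x+s'/2}\hat S^{1/2}$. The constraints on $x$ give $\hat S<d\le r$ and $e^{-2x}/d\le r$, so (c) holds.

The variable $|v_k-\hat Z_k|$ has density at least $2\varrho_-$ on $(\hat S,r]$. Hence $s_{k+1}$ has density at least $\varrho_-d\ge\varrho_-e^{-x}e^{(s'-s)/2}$ at $s'$. After averaging over the hopping, the density of a successful transition from $s$ to $s'$ is at least

$$(1-9\delta)\,\frac{\varrho_-}N\,K^b(s,s')\,e^{(s'-s)/2}.$$

Multiply these densities and integrate. The probability in (12) is at least

$$\mathbb P(\mathcal E)\,(1-9\delta)^n\,(\varrho_-/N)^{n-1}\,e^{-\ell/2}\,\big((K_\ell^b)^{n-1}\mathbf 1\big)(s_1).$$

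By Schur's test, the supremum of the last factor over $s_1$ is at least $\|K^b_\ell\|^{n-1}$. The restriction $s_1\ge2b$ is harmless, because the kernel vanishes for smaller $s_1$. Therefore

$$\mathbb P(\mathcal E)\le CN^2[(1-9\delta)(1+c)]^{-n},$$

which is negligible. ∎

### C. From a fraction of the sites to all of them

The next lemma is proved in Appendix C.

**Lemma 8.** *Assume $\mathsf W(t')$. Let $\sqrt{tt'}\le e^{-x}\le\sqrt{t/t'}$, and suppose that $\mathcal I:=m(x)\sqrt{t'/t}\ge1$. Then, for every fixed $p$,*

$$\mathbb P(S_i\le t)\le C_p(\mathcal I^{-p}+N^{-p}).$$

In particular, $\mathsf W(t)$ holds if $\mathcal I$ is at least a positive power of $N$.

*Proof of Proposition 3.* Put $\ell_1=\ell+\epsilon L$ and $\ell_2=\ell+2\epsilon L$. We pass to subsequences to separate cases.

Suppose first that $m(\ell_1)\ge N^{\epsilon/2}$. Start from $t'=\eta$. As long as $t'<e^{-\ell_1}$, apply Lemma 8 with $x=\ell_1$ and $t=\min(N^{\epsilon/2}t',e^{-\ell_1})$. Each step has $\mathcal I\ge N^{\epsilon/4}$. After boundedly many steps, $S_i\ge e^{-\ell_1}$ w.o.p.

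Now suppose that $m(\ell_1)<N^{\epsilon/2}$. We claim that $\varrho_-\|K^b_{\ell_2}\|\ge1+c/2$.

- If $\nu([0,\ell_1])\to0$, then (3) gives $\int_0^\ell m\le\sigma+\nu([0,\ell_1])+N^{-\epsilon}m(\ell_1)\to0$. The claim follows from (8).
- If $\nu([0,\ell_1])$ is bounded below, test with the indicator of $[\ell_1+b,\ell_2]$. This gives $\|K^b_{\ell_2}\|\ge c'\int_{2b}^{\ell_1}\min(x,\epsilon L)\,\nu(dx)$. The integral diverges, because $\nu([0,X])\le\sigma e^X\to0$ for fixed $X$.

Lemma 7 now yields $\mathsf W(t')$ with $t'=e^{-\ell_2}/5$.

By (7), $4\varrho_-\int_0^\ell x\,m\ge1+c$. Since $m(x)\le\sigma e^x$, there is $x=x_N\le\ell$ with $x\to\infty$ and $m(x)\ge x^{-3}$. Put $y=\min(x,\epsilon L)$ and $t=t'e^{-2y}$. Lemma 8 applies with $\mathcal I=m(x)e^y\to\infty$. This proves the first assertion.

If also $\varrho_-\|K_{cL}\|\le1$, the lower bound in (7) gives $4\varrho_-\int_0^{c'L}x\,m\le1+c/2$ for a small $c'>0$. We can then choose $x\in[c'L,\ell]$ with $m(x)\ge c''L^{-2}$. Now $\mathcal I$ is at least a positive power of $N$, which proves the second assertion. ∎

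## VI. Fractal dimensions

We prove parts (i) and (ii) of Theorem 1. Fix $E_0\in I$. Put $\lambda_0=\lambda(\rho(E_0))$ and $D_0=D(E_0)$, and take $\epsilon$ small.

By regularity we can choose $\varrho_-<\rho(E_0)<\varrho_+$ and $c>0$ so that the following hold for large $N$.

- If $\lambda_0>0$, Proposition 2 applies with $\ell=(1-D_0-\epsilon)L$. If $\lambda_0>1$, it also applies with $\ell=L$.
- If $\lambda_0<1$, Proposition 3 applies with $\ell=(1-D_0+\epsilon)L$. If $0<\lambda_0<1$, its additional hypothesis holds too.

By compactness, we may replace $I$ by a small neighborhood of $E_0$ on which $|D-D_0|\le\epsilon$. Cover it by $O(1/\eta)$ windows $[E-\eta,E+\eta]$. In each window,

$$\sum_{n:\,|E_n-E|\le\eta}|\psi_n(i)|^2\le2\eta A_{ii}.\tag{13}$$

**Upper bound.** This is trivial if $D_0=1$. Otherwise take $\eta=N^{D_0-1+\epsilon}$. By Lemma 4, each window contains at most $CN\eta$ eigenvalues w.o.p. The Cauchy-Schwarz inequality, (13) and Proposition 2 give

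$$\mathbb E\sum_{E_n\in I}\|\psi_n\|_1\le CNL^2\sqrt{N\eta}.$$

Typical eigenvectors therefore have $D_{1/2}\le D_0+2\epsilon$.

**Lower bound.** This is trivial if $D_0=0$. Otherwise take $\eta=N^{-1+\epsilon}$ and $t=N^{D_0-1-6\epsilon}$. By (13), an entry with $|\psi_n(i)|^2>2\eta/t$ forces $S_i<t$.

The expected weight of such entries in a window, at a given site, is thus at most $2\pi\eta\|\rho\|_\infty\mathbb P(S_i<t)=o(\eta)$. Their total expected weight is $o(N)$. Typical eigenvectors therefore have $D_1\ge D_0-8\epsilon$.

If $0<D_0<1$, then $\mathbb P(S_i<t)$ is negligible. A union bound gives $\|\psi_n\|_\infty^2\le2N^{-D_0+7\epsilon}$ for all $E_n\in I$, w.o.p. This proves (ii). Monotonicity in $q$ completes (i). ∎

## VII. Level statistics in the localized phase

We prove part (iii). Let $B=\{2,\dots,N\}$ and $\Sigma=\Sigma_1$. Proposition 2 and (11) give, in probability,

$$N\operatorname{Im}\Sigma(E+i/N)\to0,\qquad R:=\operatorname{Re}\Sigma(E+i/N)\to0.\tag{14}$$

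**Localization.** The bound $\mathbb E\operatorname{Tr}A\le CN$ shows that $H^B$ has an eigenvalue within $a/N$ of $E$ with probability $O(a)$. Outside this event, the spectral theorem gives

$$\Sigma'(E)\le(1+a^{-2})N\operatorname{Im}\Sigma(E+i/N).$$

Hence $\Sigma'(E)\to0$ in probability.

The spectrum of $H$ is almost surely simple. Its eigenvalues with $\psi_n(1)\ne0$ solve $v_1=x+\Sigma(x)$, and $|\psi_n(1)|^2=1/(1+\Sigma'(x))$. Changing variables from $v_1$ to $x$ yields

$$\frac1N\mathbb E\sum_{E_n\in I}\big(1-\|\psi_n\|_4^4\big)\le\|\rho\|_\infty\int_I\mathbb E\frac{\Sigma'(x)}{1+\Sigma'(x)}\,dx\to0 .$$

Since $\|\psi\|_\infty^2\ge\|\psi\|_4^4$, typical eigenvectors sit on one site.

**Poisson statistics.** Let $\phi(x)=\sum_kc_k\operatorname{Im}(x-w_k)^{-1}$ be a finite sum with $c_k\ge0$ and $\operatorname{Im}w_k>0$. Put $\Phi=\sum_n\phi(N(E_n-E))$, and define $\Phi^B$ in the same way for $H^B$.

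The analytic function $w\mapsto N(\Sigma(E+w/N)-R)$ has nonnegative imaginary part. By (14) it is $o(1)$ at $w=i$. It and its derivative are therefore $o(1)$ locally uniformly, on an event that is independent of $v_1$ and has probability $1-o(1)$.

Put $x=N(v_1-E-R)$. The identity $\operatorname{Tr}G^{B+1}-\operatorname{Tr}G^B=(1+\Sigma')G^{B+1}_{11}$ gives, on that event and uniformly in $x$,

$$\Phi=\Phi^B+\phi(x)+o(1),\qquad \sum_kc_kA_{11}(E+w_k/N)=N\phi(x)(1+o(1)).$$

Use exchangeability and integrate over $v_1$. Uniformly in $\theta\in[0,1]$,

$$\mathbb E[\Phi e^{-\theta\Phi}]=\rho(E)\int\phi\,e^{-\theta\phi}dx\ \ \mathbb Ee^{-\theta\Phi}+o(1).$$

The exceptional event contributes $o(1)$ because the $v_1$-average of $A_{11}$ is bounded. We also used that $\Phi-\Phi^B\to0$ in probability.

Solving this differential equation gives $\mathbb Ee^{-\Phi}\to\exp[-\rho(E)\int(1-e^{-\phi})\,dx]$. Poisson kernels span a dense subspace of $L^1$, and the intensities are uniformly bounded. Convergence to the Poisson process follows, as in Ref. [22]. ∎

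## VIII. Conclusions

Under (1), one operator determines the fractal dimension and the Anderson transition at regular energies for every symmetric i.i.d. hopping law. The extreme-value argument of Ref. [8] is its power-counting limit. In marginal cases, hoppings on many scales cooperate and the dimension can vary with energy.

Even then the NEE phase is not multifractal. When $0<D<1$, a site receives its width through polynomially many nearly orthogonal channels. Anomalously narrow sites are therefore absent. A multifractal NEE phase requires leaving this class, for instance through correlations or inhomogeneity.

We have not proved Wigner-Dyson statistics for $D>0$. The level statistics at $\lambda=1$ is also left open, as are the dimensions with $q>1$ when $D=1$.

## Appendix A: Proof of Proposition 2

By (7) at length $(1+c)\ell$, we have $\int_0^{\ell+1}x\,m\le C$. The elementary properties of $m$ then give

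$$\int_0^\ell x\,\nu(dx)\le C,\qquad \nu([0,\ell])+\int_0^\ell m+m(\ell)\to0 .\tag{A1}$$

By (8), $\varrho_+\|K^0_\ell\|\le1-c/2$.

Choose a continuous weight $\omega(Y)$ depending only on $|Y|$. It equals $\varrho_+$ for $|Y|\le r$, is at least $\varrho_+$ for $|Y|\le2r$, and equals $C_1|Y|^{-1/4}$ for $|Y|\ge2r$. For large $C_1$ and $Z=z+\Sigma$, assumption (1) gives

$$\rho(v)\le\omega(\Sigma)\ \text{ if }|v-Z|\le2r,\qquad \mathbb E_v|v-Z|^{-1/4}\le C\omega(\Sigma),\qquad \mathbb E_v|v-Z|^{-1}\le CL\,\omega(\Sigma).\tag{A2}$$

For a new site and a bath of $n\le N$ sites, put $\Theta=\operatorname{Im}\Sigma$ and

$$u_n(s)=e^{s/2}\,\mathbb E[\omega(\Sigma)\min(\Theta,e^{-s})],\qquad s\in[0,\ell],$$

$$U_n(s)=e^{s/2}\,\mathbb E[\omega(\Sigma)\min(S,e^{-s},1)],\qquad s\in\mathbb R .$$

Both have logarithmic derivative at most $1/2$ in absolute value. For $s\ge0$,

$$U_n(s)\le u_n(s)\mathbf 1_{s\le\ell}+C\sqrt\eta\,e^{-|s-\ell|/2}.\tag{A3}$$

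For $s<0$, $U_n(s)=e^{s/2}U_n(0)$. Hence $U_n(0)\le\|U_n\|_2\le C(\|u_n\|_2+\sqrt\eta)$.

### 1. Averaging over the hoppings

Fix a bath of $n+1$ sites satisfying (10), a small $\delta>0$, and $t=e^{-s}$. Let $\mathbf h'$ be $\mathbf h$ with its $j$-th entry set to zero. Define

$$Y_j=h_j^2G_{jj},\qquad \varphi_j=\min(h_j^2A_{jj},t),\qquad \Xi_j=\frac{|(G\mathbf h')_j|^2}{|G_{jj}|}+\mathbf h'^T|G|\mathbf h' .$$

Then $|\Sigma-Y_j|\le2\sqrt{|Y_j|\Xi_j}+\Xi_j$. Distinguishing whether $\Xi_j/(1+|Y_j|)$ is small or not, we obtain

$$\omega(\Sigma)\le\omega(Y_j)\big(1+\delta+C_\delta\,\Xi_j^{1/4}\big).\tag{A4}$$

Let $\mathbb E_\pm$ average over the signs of the hoppings. We have $\mathbb E_\pm\Theta=\sum_jh_j^2A_{jj}$ and $\mathbb E_\pm\Theta^2\le3(\mathbb E_\pm\Theta)^2$. Thus $\min(\Theta,t)$ has mean at most $\sum\varphi_j$ and second moment at most $3(\sum\varphi_j)^2$.

Average (A4) over $j$ with weights proportional to $\varphi_j$, and apply Cauchy-Schwarz:

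$$\mathbb E_\pm[\omega(\Sigma)\min(\Theta,t)]\le\sum_j\varphi_j\,\omega(Y_j)\big(1+\delta+C(\mathbb E_\pm\Xi_j)^{1/4}\big).$$

Here $\mathbb E_\pm\Xi_j=\sum_{k\ne j}h_k^2a_k$ does not depend on $h_j$. Its coefficients are nonnegative, with $\sum_ka_k\le1/\eta+\operatorname{Tr}|G|\le2N\Lambda$. Separating $|h_k|\le1$ from $|h_k|>1$ gives

$$\mathbb E\Big(\sum_kh_k^2a_k\Big)^{1/4}\le C(\sigma\Lambda)^{1/4}+C\sigma\Lambda^{1/4}\to0 .$$

Consequently $u_{n+1}(s)\le(1+2\delta)F(s)+N^{-10}$, where

$$F(s)=Ne^{s/2}\,\mathbb E\big[\omega(h^2/d)\min(h^2S/d^2,e^{-s})\big],\qquad d=|v-Z|.$$

Here $h$, $v$ and $Z$ are independent, and $Z$ belongs to a bath of $n$ sites.

### 2. Averaging over the energy

Hoppings with $|h|\le\eta$ contribute at most $Cm(\ell)\eta e^{s/2}$. This has $L^2[0,\ell]$ norm $o(\sqrt\eta)$.

For the other hoppings, write $|h|=e^{-x}$ and $\bar h=\min(|h|,|h|^{1/2})$. By (A1), $N\mathbb E[\bar h;|h|>\eta]\to0$. Fix $h$ and drop the prefactor $N$. Any term of norm at most $C\bar h\|U_n\|_2$ then contributes $o(\|U_n\|_2)$ to $\|F\|_2$.

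Put $y=|v-\operatorname{Re}Z|=e^{-w}$, and abbreviate $U=U_n$. We split the expectation into four regions, using (A2) and the bound $|h|\omega(h^2/d)\le C\bar h(1+d)^{1/4}$.

*Region $S>r$.* The function $e^{s/2}\min(a,e^{-s})$ has $L^2(\mathbb R)$ norm $\sqrt{2a}$. Since $S\le d$, this region has norm at most $C\bar h\,\mathbb E[d^{-1/4};S>r]\le C\bar hU(0)$.

*Region $S\le r<y$.* The shell $re^k<y\le re^{k+1}$ has $v$-probability at most $Ce^{k/4}\omega(\Sigma)$. The contribution is at most $C\bar h\sum_{k\ge0}e^{-k/2}U(s-2x-2k)$.

*Region $y<S\le r$.* Here $d\asymp S$, and the $v$-probability is at most $2S\omega(\Sigma)$. The contribution is at most $C\bar hU(2x-s)$.

*Region $S\le y\le r$.* Here $y\le d\le\sqrt2y$, and $w$ has density at most $2y\,\omega(\Sigma)$. With $s'=s-2x+2w$,

$$y\,e^{s/2}\min(h^2S/y^2,e^{-s})=|h|\,e^{s'/2}\min(S,e^{-s'}).$$

There are three ranges of $w$.

- If $w<2x-s$, we use $S=\min(S,y)$ instead. This gives at most $C|h|\int_0^{2x-s}e^{-(2x-s-w)/2}U(w)\,dw$.
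- If $w>2x+\log r$, then $\omega(h^2/d)\le Ce^{(2x-w)/4}$. This gives at most $C|h|\int_{w>\max(0,\,2x+\log r)}e^{(2x-w)/4}U(s')\,dw$.
- In the remaining range, $\omega(h^2/d)=\varrho_+$, $x\ge0$ and $|s-2x|\le s'\le s+2x$.

By Minkowski's inequality, every contribution except the last has norm at most $C\bar h\|U\|_2$. The last one contributes to $F(s)$ at most

$$\varrho_+\int_0^\ell\nu(dx)\int_{|s-2x|}^{s+2x}U(s')\,ds' .$$

Insert (A3). Its first term gives $\varrho_+K_\ell^0u_n$. By (A1), its second term gives a function with $L^1$ norm $O(\sqrt\eta)$ and supremum $o(\sqrt\eta)$. That function has $L^2$ norm $o(\sqrt\eta)$.

### 3. Iteration

For small $\delta$ we have shown, uniformly in $n<N$, that

$$\|u_{n+1}\|_2\le(1-c/4)\|u_n\|_2+o(\sqrt\eta).$$

Since $u_0=0$, it follows that $\|u_n\|_\infty\le C\|u_n\|_2=o(\sqrt\eta)$. Taking $s=\ell$ and using (11) proves that $\Theta/\eta\to0$ in probability.

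Finally, (A2) and (A3) give

$$\mathbb E(A_{ii}^{B+i})^{1/2}\le CL\,\mathbb E\big[\omega(\Sigma)\sqrt{\min(S,1)}\big]\le CL\int_{\mathbb R}U_{N-1}\le CL^2\sqrt\eta .\qquad∎$$

## Appendix B: Proof of Lemma 6

The Ward identity makes a site that is strongly coupled to site 0 unlikely. We show that failure of genericity survives the addition of such a site, so that this gain can be repeated.

For $|B|=n$, define

$$Q_B(\alpha,r')=\mathbb P(M_{01}>\alpha\text{ and }1\text{ is }r'\text{-tame}\mid H^B,\mathbf h_0),\qquad p_n(\alpha,r')=\mathbb P(Q_B(\alpha,r')>\alpha).$$

Put $\beta=N^{-\epsilon/2}$. We claim that, for $4\beta\le\alpha\le1$ and $r\le r'\le2r$,

$$p_n(\alpha,r')\le\frac{C}{\alpha^4N\eta}\,p_{n+1}(c_1\alpha,r'+\beta),\tag{B1}$$

with an absolute constant $c_1>0$. Iterating $k$ times from $(\zeta,r)$ gives $p_n(\zeta,r)\le C_kN^{-k\epsilon/2}$, which proves the lemma.

We need two facts. First, take $i\neq j$ and condition on $H^B$ and $\mathbf h_i$. On the event that $|h_{ij}|$ and $\|\mathbf h_j\|_\infty$ are at most one, $|Z_{ij}|^2$ has expectation at most

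$$\frac\sigma N\big(1+\|G\mathbf h_i\|^2\big)=\frac{\sigma S_i}{N\eta}.$$

So, except with conditional probability $2\beta$, an $r'$-tame site $j$ satisfies

$$|h_{ij}|\le1,\qquad |Z_{ij}|^2\le\beta S_i .\tag{B2}$$

Second, mark by a prime the quantities for the bath $B'=B+1$, and put $g_1=1/(v_1-Z_1)$. Block inversion gives

$$Z'_{ij}=Z_{ij}+Z_{i1}Z_{1j}g_1,\qquad \sqrt{S_i'}\le\sqrt{S_i}+|Z_{i1}g_1|\sqrt{S_1}.\tag{B3}$$

For the inequality, note that $S_i'=\phi^*(\operatorname{Im}Z)\phi$ with $\phi=e_i+Z_{i1}g_1e_1$. Then use the triangle inequality for this positive form.

Suppose now that $Q_B(\alpha,r')>\alpha$. With conditional probability at least $\alpha/2$, site 1 is $r'$-tame, $M_{01}>\alpha$, and (B2) holds for $(i,j)=(0,1)$. On this event,

$$d:=S_1\max(1,M_{01})\le3r .$$

Take $v_1=\operatorname{Re}Z_1+\theta d$ with $\theta\in[1,2]$. Then $\rho(v_1)\ge\varrho_-$ and $1/(\sqrt5d)\le|g_1|\le1/d$. By (B3), $S_0'\le4S_0$. Therefore

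$$W_1:=\frac{|Z_{01}g_1|^2}{S_0'}\ge\frac{\alpha^2}{20d}.\tag{B4}$$

Add a further site 2. With conditional probability at least $\alpha/2$, it is $r'$-tame for $B$, $M_{02}>\alpha$, and (B2) holds for $(1,2)$. By (B3), it is then $(r'+\beta)$-tame for $B'$.

The function $Z'_{02}/g_1=Z_{02}(\theta d-iS_1)+Z_{01}Z_{12}$ is affine in $\theta$. For at least half of the $\theta\in[1,2]$, its modulus is comparable to the sum of the moduli of its two coefficients. For these $\theta$,

$$|Z_{02}'|\ge c_2\Big(|Z_{02}|+\frac{|Z_{01}Z_{12}|}d\Big)>c_2\alpha\sqrt{S_0}\Big(\sqrt{S_2}+\frac{|Z_{12}|\sqrt{S_1}}d\Big)\ge c_1\alpha\sqrt{S_0'S_2'}.$$

We may take $c_1\le1/8$. By Fubini's theorem, $\int_1^2Q_{B'}(c_1\alpha,r'+\beta)\,d\theta\ge\alpha/4$. Hence the event

$$\mathcal B'=\{Q_{B'}(c_1\alpha,r'+\beta)>c_1\alpha\}$$

holds for a set of $\theta$ of measure at least $\alpha/8$. Combining this with (B4),

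$$\mathbb E[W_1\mathbf 1_{\mathcal B'}]\ge c_3\,\alpha^4p_n(\alpha,r').$$

On the other hand, $W_1=|(G^{B'}\mathbf h_0')_1|^2/S_0'$. By the Ward identity, the corresponding quantities for all sites of $B'$ sum to at most $1/\eta$. The event $\mathcal B'$ is invariant under relabeling $B'$, so

$$\mathbb E[W_1\mathbf 1_{\mathcal B'}]\le\frac{\mathbb P(\mathcal B')}{(n+1)\eta}.$$

This proves (B1). ∎

## Appendix C: Proof of Lemma 8

Put $d=e^{-x}\sqrt{t'/t}$, so that $t'\le d\le1$. Define

$$\chi(G)=\operatorname{Im}\frac G{1-idG}.$$

At $G=1/(v-Z)$, this is $\pi$ times the Poisson kernel in $v$ of width $S+d$. The function $\chi$ is positive, harmonic and 1-Lipschitz.

For a bath $B'$, write $\chi_j=\chi(G_{jj}^{B'})$. By Lemma 4, $\sum_j\chi_j\le C_0N$ w.o.p.

Fix $k$. Call an ordered $k$-tuple of distinct sites of $B'$ *good* if its members satisfy

$$\operatorname{Im}(-1/G_{jj})\ge t'/2,\qquad |A_{ij}|\le\frac1{2k}\sqrt{A_{ii}A_{jj}}\quad(i\ne j).$$

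The first condition implies $\chi_j\le(3/d)\min(1,A_{jj}d^2/t')$. By (3), it follows that

$$\mathbb E_h\min(h^2A_{jj}/t,1)\ge\frac{2\,\mathcal I\chi_j}{3N}.\tag{C1}$$

Define the weight of the good tuples by

$$\vartheta=N^{-k}\sum_{T\text{ good}}\ \prod_{j\in T}\chi_j .$$

### 1. Many good tuples exclude a small width

We claim that, on the event $\sum_j\chi_j\le C_0N$,

$$\mathbb P(S_0^{B'}\le2t\mid H^{B'})\le C_k(\vartheta\mathcal I)^{-k/2}.\tag{C2}$$

We use the method of Esseen and Halász [23]. Let $\xi$ be a centered Gaussian vector with covariance $A/t$. Put $f(y)=1-(\mathbb Ee^{iyh})^2$. Then

$$\mathbb P(\mathbf h^TA\mathbf h\le2t)\le e\,\mathbb E\,e^{i\xi\cdot\mathbf h}\le e\,\mathbb E_\xi\exp\Big(-\frac12\sum_jf(\xi_j)\Big).$$

Give each good tuple the probability $\pi_T=\prod_{j\in T}\chi_j/(\vartheta N^k)$. The bound on $\sum\chi_j$ implies

$$\sum_jf(\xi_j)\ge c_k\vartheta N\sum_T\pi_T\sum_{j\in T}\frac{f(\xi_j)}{\chi_j}.$$

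Jensen's inequality reduces the estimate to a single tuple. Its correlation matrix has spectrum in $[1/2,3/2]$. Its Gaussian density is therefore at most $3^{k/2}$ times a product Gaussian density with variances multiplied by $3/2$.

It remains to use the following one-dimensional bound. For a centered Gaussian $X$ of variance $a^2$ and any $\Omega>0$,

$$\mathbb Ee^{-\Omega f(X)}\le C\big(\Omega\,\mathbb E\min(a^2h^2,1)\big)^{-1/2}.\tag{C3}$$

To prove it, write $f(X)=\mathbb E(1-\cos X\tilde h)$, where $\tilde h$ is the sum of two independent copies of $h$. By symmetry, $\mathbb E\min(a^2\tilde h^2,1)\ge\frac12\mathbb E\min(a^2h^2,1)$. Apply Jensen's inequality to the law of $\tilde h$ weighted by $\min(a^2\tilde h^2,1)$. Then use the elementary estimate, valid for all $y\ne0$,

$$\mathbb P\big(1-\cos Xy\le u\min(a^2y^2,1)\big)\le C\sqrt u .$$

Now (C1) and (C3) give (C2).

### 2. Good tuples are plentiful even when site 0 is narrow

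Let $B'=B\cup\{1,\dots,k\}$. Condition on $H^B$ and $\mathbf h_0$, outside a negligible event, and reveal the hoppings of $1,\dots,k$ one site at a time.

By $\mathsf W(t')$, (11) and Lemma 6, the following holds with probability at least $(\delta/2)^k$: all these sites are tame, their widths are at least $t'$, and $M_{ij}\le\zeta$ for $0\le i<j\le k$.

On this event Lemma 5 applies for all values of $v_1,\dots,v_k$. It shows that $(1,\dots,k)$ is good and that $S_0^{B'}\le2S_0^B$. With Harnack's inequality, it also gives $\chi_j\ge\frac12\chi(1/(v_j-Z_j))$. By tameness, the average of the right side over $v_j$ is bounded below.

Exchangeability now yields, for every $p$,

$$\mathbb P(S_0^B\le t)\le C\,\mathbb E\big[\vartheta\,\mathbf 1(S_0^{B'}\le2t)\big]+O(N^{-p}).$$

We always have $\vartheta\le(2/\eta)^k$, and $\vartheta\le C_0^k$ w.o.p. Split the expectation at $\vartheta=\mathcal I^{-1/2}$ and use (C2):

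$$\mathbb P(S_0^B\le t)\le C\mathcal I^{-1/2}\,\mathbb P(S_0^{B'}\le2t)+C\mathcal I^{-k/4}+O(N^{-p}).$$

The same inequality holds with $2^jt$ in place of $t$ for $j\le k$, keeping $d$ fixed and changing only the constants. Iterating $k$ times gives

$$\mathbb P(S_0^B\le t)\le C_k\mathcal I^{-k/4}+O(N^{-p}).$$

Since $k$ is arbitrary, the lemma follows. ∎
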